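# Additive Oracle Inequalities with Optimal Constants in Ill-posed Linear Models with Nuisance Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector $\theta\in\mathbb R^p$ is to be recovered from $y=b\cdot\theta+\epsilon\xi$ or from $y'=b^2\cdot\theta+\epsilon b\cdot\xi$, while $b$ is seen only through $z=b+\sigma\xi'$. Golubev and Zimolo bounded the risk of plug-in roughness penalty estimates by $(\sqrt{R^\circ}+\sqrt D)^2$, where $R^\circ$ is the risk of the oracle that knows $b$. We construct estimates with risk at most $R^\circ+D'$, where $D'\le D$ term by term, for all parameters and noise levels. The constants in $D'$ cannot be reduced by any estimator. As a special case we obtain an analytic proof that strong-minimax estimators of $1/b$ and $1/b^2$ exist.

**Keywords:** noisy singular values, oracle inequality, roughness penalty, Stein's identity, Van Trees inequality.

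**Mathematics Subject Classification:** Primary 62C20; secondary 62G05, 62J07.

## 1. INTRODUCTION

We study the two sequence models of Golubev and Zimolo [4]:
$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad z_k=b_k+\sigma\xi_k',\qquad k=1,\dots,p, \tag{1}$$
$$y_k'=b_k^2\theta_k+\epsilon b_k\xi_k,\qquad z_k=b_k+\sigma\xi_k',\qquad k=1,\dots,p. \tag{2}$$
All $\xi_k,\xi_k'$ are independent and standard normal, the levels $\epsilon,\sigma>0$ are known, and the $b_k>0$ are unknown. Both models arise in periodic deconvolution with a noisy kernel. The first describes a symmetric positive definite kernel, and the second approximates the general case.

Fix penalty parameters $\Sigma_k\in[0,\infty]$ and put
$$\lambda_k=\epsilon/\Sigma_k,\qquad L_k=b_k^2+\lambda_k^2,\qquad h_k=b_k^2/L_k .$$
If $b$ were known, the roughness penalty method would give $b_ky_k/L_k$ in (1) and $y_k'/L_k$ in (2). In both cases the risk of this oracle is
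$$R^\circ=\sum_{k=1}^p\Big[(1-h_k)^2\theta_k^2+\epsilon^2\frac{h_k^2}{b_k^2}\Big].$$
The question is how much must be added to $R^\circ$ when $b$ is unknown.

Inverse problems with a noisy operator were studied by Efromovich and Koltchinskii [2], Cavalier and Hengartner [1], Marteau [8], and Hoffmann and Reiss [5]. The adaptive theory of [1] concerns mildly ill-posed problems with $\sigma\le\epsilon$. Johannes and Schwarz [6] removed these restrictions and found the minimax risk in (1) up to constant factors.

The closest results to ours are Theorems 1 and 2 of [4]. They bound the risks of plug-in estimates in Models (1) and (2) by
$$R^\circ+2\sqrt{R^\circ D_j}+D_j,\qquad D_j=\sum_{k=1}^p h_k^{\,j}\Big[j^2\sigma^2\frac{\theta_k^2}{b_k^2}+\frac{\epsilon^2}{b_k^2}\min\Big(1,\frac{j^2\sigma^2}{b_k^2}\Big)\Big], \tag{3}$$
with $j=1$ and $j=2$ respectively. For projection weights $h_k\in\{0,1\}$, the proofs in [4] avoid the cross term. All these bounds require *strong-minimax* estimators of $b_k^{-j}$, whose existence was checked there by computer.

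Using different estimates, we remove the cross term for all weights. In Model (1) we also replace $h_k$ by $h_k^2$ in the first term of $D_1$ and reduce the second term. In Model (2) we remove the second term of $D_2$ altogether. We then show that the remaining constants are optimal. As in [4], the $\Sigma_k$ are deterministic, and their data-driven choice is not considered.

## 2. MAIN RESULTS

### 2.1. Univariate Regularized Inversion

Let $z\sim\mathcal N(b,\sigma^2)$ and $L=b^2+\lambda^2$. We estimate the oracle multipliers $b/L$ and $1/L$ directly, instead of substituting an estimate of $b$ into them.

We need two facts about the integrals
$$M_n=M_n(\beta)=\int_0^\infty v^ne^{-\beta v-v^2/2}\,dv .$$
Integration by parts gives
$$1=\beta M_0+M_1,\qquad nM_{n-1}=\beta M_n+M_{n+1}\quad(n\ge1). \tag{4}$$
Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

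**Lemma 1.** *For all real $\beta$,*
$$16M_1\ge(12+5\beta)M_2,\qquad M_2\ge\frac{\sqrt e}{8}(\sqrt5-\beta).$$

*Proof.* Let $x=3M_2/M_3=\beta+M_4/M_3$. Since $M_4^2\le M_3M_5$, we have $x\le\beta+M_5/M_4=4/(x-\beta)$. Hence $\beta\ge x-4/x\ge4-8/x$, and
$$2M_1/M_2=\beta+3/x\ge(12+5\beta)/8.$$

From $M_0(1)=\Phi(-1)/\varphi(1)=0.6556\ldots$ and (4) we get $M_2(1)=0.311\ldots$ and $M_3(1)=0.377\ldots$. So $\nu=M_3(1)/M_2(1)<1.25$. For $\beta<\sqrt5$, Jensen's inequality and $e^x\ge ex$ give
$$M_2(\beta)\ge M_2(1)e^{-\nu(\beta-1)}\ge M_3(1)e^{1-\nu(\sqrt5-1)}(\sqrt5-\beta).$$
The constant on the right exceeds $0.37e^{-0.55}>0.21>\sqrt e/8$. □

To estimate $b/L$, suppose first that $\sigma=1$ and $\lambda\ge1$. Put
$$c=\lambda^2-1,\qquad g(m)=\frac{m}{m^2+c},\qquad Z(m)=m-2g(m),$$
$$m_1=\sqrt{\max(1,2-c)},\qquad t=Z(m_1)=\frac{(c-1)_+}{c+1}.$$
On $[m_1,\infty)$ we have $m^2+c\ge2$, so $Z$ increases there from $t$ to infinity. Define
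$$\psi_\lambda(z)=\begin{cases}g\big(Z^{-1}(z)\big),&z\ge t,\\ g(m_1)\,[1-t(t-z)],&z<t.\end{cases} \tag{5}$$

The equation $Z(m)=z$ is the likelihood equation with penalty $\log(m^2+c)$. It extends the logarithmic penalty of [4, Eq. (21)]. The shift from $\lambda^2$ to $c$ has the following motivation, which is not used in the proof. If $m$ had the density $(m^2+c)\varphi(m-b)/L$, then $g(m)$ would be unbiased for $b/L$, with second moment at most $(b^2+1)/L^2$.

**Lemma 2.** *Let $\sigma=1$ and $\lambda\ge1$. For every $b\ge0$,*
$$\mathbf E[1-b\psi_\lambda(z)]^2\le\frac{\lambda^4+b^2}{L^2},\qquad \mathbf E\psi_\lambda^2(z)\le\frac{b^2+1}{L^2}.$$

*Proof.* Write $\psi=\psi_\lambda$ and $K=b^2+1$, so that $L=K+c$. Let
$$U=\mathbf E(b-L\psi),\qquad T=\mathbf E(L^2\psi^2-K),\qquad J=U+\frac{bT}{2L}.$$
Then $L^2\mathbf E(1-b\psi)^2=\lambda^4+b^2+2bLJ$. It suffices to prove $T\le0$ and $J\le0$.

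*Step 1: integration by parts.* We use Stein's method [9] in the variable $m$. Introduce the functions
$$q=\frac1{m^2+c},\quad s=cq,\quad \kappa=1-s,\quad\tau=s-\kappa,\quad\omega=g(m+b)=\kappa+bg,$$
where $g(m+b)$ denotes a product. They satisfy $g'=q\tau$, $q'=-2gq$ and $Z'=1-2q\tau$. For
$$f_1=bg-\lambda^2q,\qquad f_2=(m+b)q(sL-K),$$
direct computation gives
$$f_1'=q(b\tau+2\lambda^2g),\qquad f_2'=q(1-2\omega)(sL-K)-2Lsq\omega,$$
$$(Z-b)f_1-f_1'=b-Lg,\qquad (Z-b)f_2-f_2'=L^2g^2-K+2Lsq\omega. \tag{6}$$

Put $\beta=b-t$ and $W=\varphi(Z-b)/\varphi(\beta)$. Since $W(m_1)=1$ and $W'=-(Z-b)Z'W$,
$$\int_{m_1}^\infty[(Z-b)f_i-f_i']Z'W\,dm=f_i(m_1)+\int_{m_1}^\infty2q\tau f_i'W\,dm .$$
Splitting the expectations at $z=t$, we obtain
$$\frac{T}{\varphi(\beta)}=T_0+2L\int_{m_1}^\infty q^2(r-c\omega)W\,dm,\qquad \frac{J}{\varphi(\beta)}=U_0+\frac{bT_0}{2L}+\int_{m_1}^\infty FW\,dm. \tag{7}$$
Here
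$$r=\tau(\tau-2bg)(s-K/L),\qquad F=q^2\big[2b\tau^2+4\lambda^2g\tau+br-bc\omega\big],$$
and the boundary terms are
$$U_0=f_1(m_1)+\int_0^\infty[b-L\psi(t-v)]e^{-\beta v-v^2/2}dv,$$
$$T_0=f_2(m_1)+\int_0^\infty[L^2\psi^2(t-v)-K]e^{-\beta v-v^2/2}dv.$$

We claim that $r\le c\omega$ on $[m_1,\infty)$. If $\tau\le0$, then $r\le2\omega s\le c\omega$, because $q\le1/2$. If $\tau>0$, then $c>1$ and $1/(c+1)\le\kappa<1/2$. Using $s-K/L=c/L-\kappa$, we get
$$r\le\tau^2c/L+bg\tau\le c\kappa+cbg=c\omega. \tag{8}$$
Thus $T\le0$ will follow from $T_0\le0$.

*Step 2: the range $m\ge m_*=\max(m_1,\sqrt c)$.* Here $\rho=-\tau\ge0$, and
$$\frac F{q^2}=b\Big[\rho^2(1+s)+\frac{\rho^2c}{L}-c\kappa\Big]-g\Big[4\lambda^2\rho+b^2(c-2\rho s)+\frac{2\rho b^2K}{L}\Big].$$
We have $\rho(1+s)\le1$, $\rho^2\le\kappa$, $L\ge1$, $2s\le c$ and $b^2K/L\ge b^2-c$. Therefore
$$F\le q^2\rho\,[b-2(L+1)g]. \tag{9}$$

Let $m_2$ be the smallest $m\ge m_*$ with $Z(m)\ge b$, and let $g_2=g(m_2)$. Then $b\le(L+1)g_2$. Indeed, if $Z(m_2)=b$, then $m_2^2=b^2+4m_2g_2-4g_2^2\le b^2+4$, so
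$$b=g_2(m_2^2+c-2)\le g_2(L+1).$$
Otherwise $m_2=m_*$ and $g_2\ge1/(2\sqrt{\max(c,1)})$, and the claim follows from $L+1=b^2+c+2$.

Since $g$ decreases on $[m_*,\infty)$, (9) gives $F\le0$ on $[m_*,m_2]$. On $[m_2,\infty)$ we have $q\rho\,dm=-dg$, and $qW$ is an increasing function of $g$. Chebyshev's integral inequality yields
$$\int_{m_2}^\infty FW\,dm\le\int_0^{g_2}[b-2(L+1)g]\,qW\,dg\le[b-(L+1)g_2]\int_0^{g_2}qW\,dg\le0 .$$
Hence
$$\int_{m_*}^\infty FW\,dm\le0. \tag{10}$$

*Step 3: the case $c\le1$.* Now $t=0$ and $m_*=m_1$. In this step all functions are evaluated at $m=m_1$, where $q=1/2$ and $m^2=2\kappa\ge1$. Put
$$X=(m^2-1)M_0+mM_1,\qquad Y=mM_0+M_1,$$
so that $0\le X\le mY$. By (4) and (6),
$$U_0=\tfrac12(bX-\lambda^2Y),\qquad T_0=\tfrac12(sL-K)(X+bY).$$
Since $sL-K=sc-\kappa K\le-\kappa b^2$, we have $T_0\le0$ and
$$4LU_0+2bT_0\le Y\big[m(2-\kappa)b^3+2m\lambda^2b-\kappa b^4-2\lambda^2b^2-2\lambda^4\big].$$
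The bracket is nonpositive, because
$$m(2-\kappa)b^3\le\kappa b^4+\tfrac12(2-\kappa)^2b^2,\qquad 2m\lambda^2b\le2\lambda^4+\kappa b^2,$$
and $\frac12(2-\kappa)^2+\kappa\le2\le2\lambda^2$. With (7) and (10), this proves the lemma for $c\le1$.

*Step 4: the boundary terms for $c>1$.* Now $m_1=1$. Put
$$\delta=\lambda^{-2}<1/2,\qquad \ell=1+\delta b^2,\qquad d=t-\delta^2b^2.$$
Then $t=1-2\delta$, $L\psi(t-v)=\ell(1-tv)$ and $\ell^2-K=-b^2d$. Also $f_1(1)=\delta b-1$ and $f_2(1)=(1+b)d$. Substituting $1=\beta M_0+M_1$ and then $M_0=\beta M_1+M_2$, we find
$$U_0=-\delta\big\{(2+bt)M_2+[2(1-t)+b(1-t^2)]M_1\big\}\le-\delta(2+bt)M_2. \tag{11}$$
In the same way $T_0=-A_1M_1+A_2M_2$, where
$$A_1=2t\ell^2-dD,\qquad A_2=t^2\ell^2+d(2\delta b-t),\qquad D=1+t^2+4\delta^2b+2\delta b^2.$$

Write $A_1=t(2\ell^2-D)+\delta^2b^2D$ and use $D\ge2t$. This gives
$$A_1\ge2t\delta\alpha,\qquad \alpha=b^2+2+\delta(b^4+b^2-2b-2)\ge b^2-b+1>0.$$
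Expanding $A_2$ and using $t\le1$ gives
$$A_2\le t\delta[2b^2+2b+\delta(b^4-3b^2)].$$
By the first inequality of Lemma 1, $T_0\le-t\delta M_2Q/8$, where
$$Q=\alpha(7+5b+10\delta)-16(b^2+b)-8\delta(b^4-3b^2).$$
Replacing $10\delta\alpha$ by $10\delta(b^2-b+1)$, we get $Q\ge tQ_0+\delta Q_1$, with
$$Q_0=5b^3-9b^2-6b+14=5b(b-\tfrac32)^2+(6b^2-\tfrac{69}4b+14),$$
$$\begin{aligned}Q_1&=5b^5-b^4+15b^3+13b^2-46b+24\\&=b^3(5b^2-b+1)+14b(b-1)^2+(41b^2-60b+24).\end{aligned}$$
The three quadratic trinomials have negative discriminants. Hence $Q>0$ and $T_0\le0$.

*Step 5: the range $1\le m\le\sqrt c$ for $c>1$.* By (7), (10) and (11), it remains to show that
$$\int_1^{\sqrt c}FW\,dm\le\delta(2+bt)M_2. \tag{12}$$
On this range $0\le\tau\le t$ and $\tau/(cg)\le\tau/s\le2t/(1+t)$. Also $c=(1+t)/(1-t)$. By (8), $r\le\tau^2+bg\tau$, and so
$$F\le cq^2g\Big[\frac{3b\tau^2}{cg}+\frac{4\lambda^2+b^2}{c}\,\tau-b(m+b)\Big]\le cq^2g\,\frac\tau t\,[\Delta-b(m-1)],$$
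where
$$\Delta=\frac{t[6bt+8+b^2(1-t)]}{1+t}-b-b^2 .$$
If $b>5$, then $\Delta\le4+2b-3b^2/4<0$ and (12) is trivial. If $b\le5$, then $\Delta\le\Delta_1:=5-\beta^2$, since
$$\Delta-\Delta_1=\frac{b(1-t)(bt-4t-1)}{1+t}+\frac{8t}{1+t}+t^2-5\le0 .$$

We may therefore assume $\Delta\le\Delta_1$ and $\Delta_1>0$. Then $\beta-b/\Delta_1\le1$. This is clear for $\beta\le1$. For $\beta>1$ it follows from $(\beta-1)(4-\beta^2)\le1$, which gives $(\beta-1)\Delta_1\le\beta\le b$.

Let $u=Z(m)-t$. Since $0<Z'\le1$ here, $0\le u\le m-1$. As $W=e^{\beta u-u^2/2}$,
$$[\Delta-b(m-1)]W\le\Delta_1\exp\{(\beta-b/\Delta_1)u-u^2/2\}\le\sqrt e\,\Delta_1 .$$
Moreover $d\tau=-4cgq\,dm$ and $q\le\delta$, so $\int_1^{\sqrt c}cq^2g\tau\,dm\le\delta t^2/8$. The second inequality of Lemma 1 now gives
$$\int_1^{\sqrt c}FW\,dm\le\frac{\sqrt e}8\,\delta t(5-\beta^2)\le\delta t(3+\beta)M_2\le\delta(2+bt)M_2,$$
where the last step uses $3t\le2+t^2$. This is (12). □

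For arbitrary $\sigma>0$ and $\lambda\ge0$, define
$$G_\lambda(z)=\sigma^{-1}\psi_{\max(\lambda/\sigma,\,1)}(z/\sigma).$$

**Lemma 3.** *For all $b>0$,*
$$\mathbf E[1-bG_\lambda(z)]^2\le\frac{\lambda^4+\sigma^2b^2}{L^2},\qquad \mathbf EG_\lambda^2(z)\le\frac{b^2+\min(\sigma^2,\lambda^2)}{L^2}.$$

*Proof.* For $\lambda\ge\sigma$ this is Lemma 2 after rescaling. For $\lambda<\sigma$ we have $G_\lambda=G_\sigma$, so
$$\mathbf E(1-bG_\lambda)^2\le\frac{\sigma^2}{b^2+\sigma^2},\qquad\mathbf EG_\lambda^2\le\frac1{b^2+\sigma^2}\le\frac1L .$$
Finally, $\sigma^2L^2\le(\sigma^2b^2+\lambda^4)(b^2+\sigma^2)$ by the Cauchy–Schwarz inequality. □

To estimate $1/L$, view $L$ as the squared length of $(b,\lambda,0,0,0,0)\in\mathbb R^6$. Add artificial noise to the five known coordinates and average it out. That is, with independent standard normal $\eta_1,\dots,\eta_5$, put
$$N=z^2+(\lambda+\sigma\eta_1)^2+\sigma^2\sum_{i=2}^5\eta_i^2,\qquad H_\lambda(z)=\mathbf E[N^{-1}\mid z].$$
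Dimension six is chosen because $\|x\|^{-4}$ is harmonic there. Inverse powers of a Gaussian norm are familiar from shrinkage and loss estimation [7, 9].

**Lemma 4.** *For all real $b$ with $L>0$,*
$$\mathbf E[1-b^2H_\lambda(z)]^2\le\frac{\lambda^4+4\sigma^2b^2}{L^2},\qquad\mathbf EH_\lambda^2(z)\le\frac1{L^2}.$$

*Proof.* By scaling, take $\sigma=1$. Then $\mathbf Ee^{-xN/2}=(1+x)^{-3}e^{-uL/2}$ with $u=x/(1+x)$. Integrating against $dx/2$ and $x\,dx/4$ over $x>0$ gives
$$\mathbf EN^{-1}=\frac12\int_0^1(1-u)e^{-uL/2}du\ge\frac1L-\frac2{L^2},\qquad \mathbf EN^{-2}=\frac14\int_0^1ue^{-uL/2}du\le\frac1{L^2}.$$
Both inequalities follow by extending the integrals to $(0,\infty)$. Since $\mathbf EH_\lambda=\mathbf EN^{-1}$ and $\mathbf EH_\lambda^2\le\mathbf EN^{-2}$,
$$\mathbf E(1-b^2H_\lambda)^2\le1-\frac{2b^2}L+\frac{4b^2}{L^2}+\frac{b^4}{L^2}=\frac{\lambda^4+4b^2}{L^2}.\qquad\square$$

In [4], an estimator $\Gamma$ of $b^{-j}$, $j=1,2$, is called strong-minimax if
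$$\sup_{b>0}b^2\,\mathbf E(b^j\Gamma-1)^2=j^2\sigma^2,\qquad\sup_{b>0}\mathbf E(b^j\Gamma)^2=1 .$$
Lemmas 3 and 4 with $\lambda=0$ give both upper bounds for the positive estimators $G_0$ and $H_0$. The first supremum is at least $j^2\sigma^2$ by [4, Lemmas 1 and 4]. The second is at least 1, since $b^j\Gamma\to1$ in mean square as $b\to\infty$. Thus *$G_0$ and $H_0$ are strong-minimax*.

### 2.2. Roughness Penalty Inversion

In Models (1) and (2) we use, respectively,
$$\bar\theta_k=G_{\lambda_k}(z_k)\,y_k,\qquad\tilde\theta_k=H_{\lambda_k}(z_k)\,y_k',$$
with $G_\infty=H_\infty=0$. The next two theorems hold for all $p$, $\theta$, $b$, $\epsilon$, $\sigma$ and $\Sigma$.

**Theorem 1.** *In Model (1),*
$$\mathbf E\|\bar\theta-\theta\|^2\le R^\circ+\sum_{k=1}^ph_k^2\Big[\sigma^2\frac{\theta_k^2}{b_k^2}+\frac{\epsilon^2\min(\sigma^2,\lambda_k^2)}{b_k^4}\Big]. \tag{13}$$

*Proof.* Since $\xi_k$ and $z_k$ are independent,
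$$\mathbf E(\bar\theta_k-\theta_k)^2=\theta_k^2\,\mathbf E[1-b_kG_{\lambda_k}(z_k)]^2+\epsilon^2\,\mathbf EG_{\lambda_k}^2(z_k).$$
Apply Lemma 3, note that $\lambda_k^2/L_k=1-h_k$ and $1/L_k=h_k/b_k^2$, and sum over $k$. □

**Theorem 2.** *In Model (2),*
$$\mathbf E\|\tilde\theta-\theta\|^2\le R^\circ+4\sigma^2\sum_{k=1}^ph_k^2\frac{\theta_k^2}{b_k^2}. \tag{14}$$
*This remains true when the $b_k\neq0$ have arbitrary signs.*

*Proof.* Apply Lemma 4 to
$$\mathbf E(\tilde\theta_k-\theta_k)^2=\theta_k^2\,\mathbf E[1-b_k^2H_{\lambda_k}(z_k)]^2+\epsilon^2b_k^2\,\mathbf EH_{\lambda_k}^2(z_k).\qquad\square$$

Since $h_k\le1$ and $\min(\sigma^2,\lambda_k^2)/L_k\le\min(1,\sigma^2/b_k^2)$, each remainder term in (13) and (14) is at most the corresponding term of $D_1$ or $D_2$. Moreover, as $\sigma\to0$ with the other parameters fixed, the excess over $R^\circ$ is of order $\sigma$ in (3) and of order $\sigma^2$ here.

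The next theorem shows that none of the three constants in (13) and (14) can be lowered, even by estimators that are nonlinear in $y$ or $y'$. In particular, the last term of (13) is unavoidable. It is enough to consider one coordinate.

**Theorem 3.** *Let $p=1$, and fix $\epsilon>0$ and $0<\Sigma<\infty$. Suppose that an estimator $\hat\theta$ satisfies*
$$\mathbf E(\hat\theta-\theta)^2\le R^\circ+\sigma^2h^2\Big[A\frac{\theta^2}{b^2}+B\frac{\epsilon^2}{b^4}\Big]\quad\text{for all }\theta\in\mathbb R,\ b>0. \tag{15}$$

*(i) Whatever $\sigma>0$ and $B$ are, $A\ge1$ in Model (1) and $A\ge4$ in Model (2).*

*(ii) If such estimators exist in Model (1) for arbitrarily small $\sigma$, with the same $A$ and $B$, then $B\ge1$.*

*Proof.* We use a weighted Van Trees argument; see [3]. Let $\theta\sim\mathcal N(0,\Sigma^2)$. Independently, let $b$ have the squared-cosine density $\pi$ on $[a,(1+\eta)a]$ that vanishes at both ends.

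Write $Y$ for $y$ or $y'$. Given $b$, the variable $Y$ is $\mathcal N(0,v(b))$ and is independent of $z$. Also $\mathbf E(\theta\mid Y,z,b)=\gamma(b)Y$, where
$$(v,\gamma)=(\Sigma^2L,\ b/L)\ \text{ in (1)},\qquad (v,\gamma)=(\Sigma^2b^2L,\ 1/L)\ \text{ in (2)}.$$
This posterior mean is the oracle. Averaging (15) therefore gives
$$\mathcal E:=\mathbf E[\hat\theta-\gamma(b)Y]^2\le\sigma^2\Sigma^2\int\frac{Ah+B(1-h)}{L}\,\pi\,db. \tag{16}$$

The logarithmic derivative in $b$ of the joint density of $(b,Y,z)$ is
$$S=\frac{z-b}{\sigma^2}+\frac{\pi'}{\pi}+\frac{v'}{2v}\Big(\frac{Y^2}v-1\Big).$$
Integration by parts in $b$ yields $\mathbf E[(\hat\theta-\gamma Y)YS]=\int\gamma'v\pi\,db$. We have $0\le v'/v\le4/b$, so $v$ varies by a factor of at most $(1+\eta)^4$ on the support of $\pi$. The Fisher information of $\pi$ is a constant times $(\eta a)^{-2}$. Hence
$$\mathbf EY^2S^2\le(\sigma^{-2}+C_\eta a^{-2})\int v\pi\,db,$$
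with $C_\eta$ depending only on $\eta$. By the Cauchy–Schwarz inequality,
$$\mathcal E\ge\frac{\sigma^2\big(\int\gamma'v\pi\,db\big)^2}{(1+C_\eta\sigma^2/a^2)\int v\pi\,db}. \tag{17}$$
Note that $L\gamma'^2v/\Sigma^2$ equals $(1-2h)^2$ in Model (1) and $4h^2$ in Model (2).

For (i), multiply (16) and (17) by $a^2$. Let $a\to\infty$, so that $h\to1$, and then let $\eta\to0$. This gives $A\ge1$ and $A\ge4$ respectively.

For (ii), divide by $\sigma^2$, let $\sigma\to0$, and then let $\eta\to0$. Since $a$ is arbitrary,
$$Ah+B(1-h)\ge(1-2h)^2\quad\text{for all }h\in(0,1).$$
Letting $h\to0$ gives $B\ge1$. □

### 2.3. Multivariate Inversion over Ellipsoids

Let $\Theta=\{\theta:\sum_ka_k^2\theta_k^2\le1\}$ with $a_k>0$. In [4, Theorem 3] the oracle bias and the cost of the noisy design are maximized separately. The additive bounds place them under a single maximum.

**Theorem 4.** *In Models (1) and (2), respectively,*
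$$\sup_{\Theta}\mathbf E\|\bar\theta-\theta\|^2\le\max_k\frac{(1-h_k)^2+\sigma^2h_k^2/b_k^2}{a_k^2}+\epsilon^2\sum_{k=1}^p\frac{b_k^2+\min(\sigma^2,\lambda_k^2)}{L_k^2},$$
$$\sup_{\Theta}\mathbf E\|\tilde\theta-\theta\|^2\le\max_k\frac{(1-h_k)^2+4\sigma^2h_k^2/b_k^2}{a_k^2}+\epsilon^2\sum_{k=1}^p\frac{b_k^2}{L_k^2}.$$

*Proof.* The right-hand sides of (13) and (14) are affine in the variables $a_k^2\theta_k^2$, which range over a simplex. □

**Example.** The improvement can change the rate of convergence guaranteed by the bound. Take
$$b_k=1/k,\qquad a_k=k,\qquad\sigma=\epsilon\to0,\qquad p=\lfloor1/\epsilon\rfloor,$$
and use Tikhonov regularization with $\lambda_k=\lambda=\epsilon^{2/5}$. Uniformly over $\Theta$, the oracle has squared bias at most $\lambda^2/4$ and variance of order $\epsilon^2\lambda^{-3}$. Hence $R^\circ\asymp\epsilon^{4/5}$.

In Model (1),
$$D_1\ge\epsilon^4\sum_{k\le p}k^2/L_k\asymp\epsilon^{1/5},$$
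so (3) guarantees only the rate $\epsilon^{1/5}$. The remainder in (13) is at most $\epsilon^2+p\epsilon^4/\lambda^4=O(\epsilon^{7/5})$. Therefore, uniformly over $\Theta$,
$$\mathbf E\|\bar\theta-\theta\|^2\le\big(1+O(\epsilon^{3/5})\big)R^\circ .$$

In Model (2), the cross term in (3) is of order $\epsilon^{7/5}$ at $\theta=(1,0,\dots,0)$. The whole remainder in (14) is at most $4\epsilon^2$.
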